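\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}\mathrm{ar}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\e}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{Proper kernel density estimators without boundary bias on general domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Dirichlet kernel estimator is non-negative, has a second-order bias uniformly up to the boundary, and attains the optimal mean integrated squared error. However, it is tied to the simplex and it does not integrate to one. We prove that a kernel with the same three qualities, whose estimator also integrates to one exactly, exists on a very large class of bounded domains in $\R^d$, convex or not. It suffices that balls of radius $r$ centered in the domain meet it in a volume that is at least a power of $r$, and that the $r$-neighborhood of the boundary have volume $\OO(|\log r|^{-1/2})$. This covers all Lipschitz domains, polynomial cusps and snowflakes. We show that $|\log r|^{-1/2}$ is the exact threshold and that the first condition cannot be dropped. The kernel solves an explicit finite convex program that does not involve the data. It can be modified to agree with a classical kernel on any compact subset of the interior.
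\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A classical kernel density estimator on $\R^d$ has several properties that its users take for granted. It is an average of one term per observation, it is non-negative, and it integrates to one. With bandwidth $h=\sqrt b$, its bias is $\OO(b)$ at every point and its integrated variance is $\OO(n^{-1}b^{-d/2})$. When the support has a boundary, it is hard to keep these properties together. Reflection leaves a bias of order $\sqrt b$, and boundary kernels take negative values. Asymmetric kernels avoid both defects. In particular, Ouimet and Tolosana-Delgado~\cite{OT} proved that the Dirichlet kernel estimator on the simplex has the two orders of magnitude above. They also pointed out that its total mass is one only asymptotically, and that the theory of asymmetric kernels is fragmented, with separate results for each family of kernels.

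These families all come from a parametric distribution that happens to live on the support. No such distribution is at hand for a geographical region, or for the part of a simplex that is cut out by physical constraints. This paper addresses the underlying question: \emph{on which supports is there a kernel with all the classical properties?}

Our main result, Theorem~\ref{thm:main}, is that neither algebraic structure, nor convexity, nor smoothness is needed. Such a kernel exists as soon as the domain is at most polynomially thin and the $r$-neighborhood of its boundary has volume $\OO(|\log r|^{-1/2})$. To our knowledge, this is new even for general convex bodies and for planar Lipschitz domains. Theorem~\ref{thm:sharp} shows that the conclusion fails under any slower decay. We deduce the optimal rates for the mean integrated squared error (MISE) and the mean integrated absolute error (MIAE), the strong $L^1$ consistency for every density, and the uniform strong consistency and asymptotic normality on the whole domain. Theorem~\ref{thm:parzen} turns the construction into a boundary correction of a given classical estimator. In contrast with the Dirichlet kernel, our kernel has no closed form, and we obtain the orders of the integrated errors but not their leading constants.

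Section~\ref{sec:overview} reviews earlier work, and Section~\ref{sec:def} defines the kernel. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:case} applies them to compositional data with zeros, and Section~\ref{sec:proofs} contains the proofs.

\section{Overview of the literature}\label{sec:overview}

The oldest boundary corrections keep the kernel non-negative and accept a bias of order $\sqrt b$ near the boundary. This is the case for the reflection method of Schuster~\cite{Schuster} and the renormalization of Diggle~\cite{Diggle}. The diffusion estimators of Botev et al.~\cite{BGK} and Baddeley et al.~\cite{Baddeley} extend reflection to irregular regions and preserve mass. Kohli et al.~\cite{Kohli} studied the doubly stochastic scaling of the Gaussian kernel, and derived from it a density estimator that is first-order accurate on manifolds with boundary.

A second line of work restores the order $b$ by allowing negative weights; see Gasser and M\"uller~\cite{GM}, Jones~\cite{Jones} and M\"uller and Stadtm\"uller~\cite{MS}. Bertin et al.~\cite{BKO} developed local polynomial density estimators on complicated domains. Bertin and Klutchnikoff~\cite{BK} recently obtained the pointwise minimax rates at cusps and other singular points. A signed estimate can be made non-negative, or turned into a density, by a nonlinear post-processing~\cite{JF,GHU}. The optimal MISE rate alone can be reached in this way, but the result is no longer an average over the observations, and its bias is no longer separate from its random fluctuations.

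Asymmetric kernels form a third line. The Dirichlet kernel was proposed by Aitchison and Lauder~\cite{AL}. It was analyzed by Chen~\cite{Chen} for $d=1$ and in~\cite{OT} for all $d$, and its minimax properties were studied in~\cite{BGKO}. The associated kernels of Kokonendji and Som\'e~\cite{KS} give common formulas for the bias and variance once a kernel is given. A few kernels on special domains also preserve mass exactly, such as Vitale's Bernstein kernel~\cite{Vitale}, the Bernstein--Durrmeyer kernel~\cite{Derriennic,Ciesielski} and the copula kernel of Jones and Henderson~\cite{JH}. We refer to~\cite{OT} for an extensive bibliography.

Our proof borrows two ideas from convex geometry. The first is to count the pieces needed to approximate a convex function by multiplying a primal and a dual volume. Arya et al.~\cite{AFM} used it to refine Dudley's theorem~\cite{Dudley} on polytope approximation. The second is to measure these volumes with a logarithmic Laplace transform, following Klartag~\cite{Klartag} and Bubeck and Eldan~\cite{BE}.

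\section{Proper kernels: definition and properties}\label{sec:def}

Let $B$ be the closed unit ball of $\R^d$, let $B(s,r)$ be the open ball with center $s$ and radius $r$, and let $|E|$ be the Lebesgue measure of a set $E$. The support $\Omega$ is a known non-empty bounded Borel set, and units are chosen so that $\Omega\subseteq B$. Densities are taken with respect to a finite measure $\mu(\rd x)=\rho(x)\mathbf{1}_\Omega(x)\,\rd x$, where $\rho>0$. The main case is $\rho=1$; weights are needed in the proof of Theorem~\ref{thm:parzen}.

A bounded Borel function $K:\Omega\times\Omega\to[0,\infty)$ is called a \emph{proper kernel} if
\begin{equation}\label{eq:proper}
\int K(s,x)\,\mu(\rd x)=1\quad\text{for all } s\in\Omega,\qquad \int K(s,x)\,\mu(\rd s)=1\quad\text{for all } x\in\Omega.
\end{equation}
Given proper kernels $K_b$ and i.i.d.\ observations $X_1,\dots,X_n$ with density $f$, put
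\[
\hat f_{n,b}(s)=\frac1n\sum_{i=1}^n K_b(s,X_i),\qquad f_b(s)=\EE[\hat f_{n,b}(s)].
\]
The second identity in \eqref{eq:proper}, which the Dirichlet kernel lacks, says that $\hat f_{n,b}$ is a density for every sample. Define
\[
\Delta_K(s)=\Big\|\int (x-s)K(s,x)\,\mu(\rd x)\Big\|+\int\|x-s\|^2K(s,x)\,\mu(\rd x),\qquad H_K(s)=\sup_{x\in\Omega}K(s,x).
\]
We write $f\in C^2$ if $f$ is the restriction to $\Omega$ of a twice continuously differentiable function on $B$. Taylor's formula for $f\in C^2$, and a second moment bound for any $f$, give
\begin{equation}\label{eq:biasvar}
|f_b(s)-f(s)|\le C_f\,\Delta_{K_b}(s),\qquad \VV(\hat f_{n,b}(s))\le n^{-1}H_{K_b}(s)f_b(s).
\end{equation}

We seek proper kernels such that, as $b\to0$,
\begin{equation}\label{eq:goal}
\sup_{s\in\Omega}\Delta_{K_b}(s)=\OO(b)\qquad\text{and}\qquad \iint K_b^2\,\rd\mu\,\rd\mu=\OO(b^{-d/2}).
\end{equation}
These conditions express exactly the two classical orders of magnitude. The first holds if and only if the bias is uniformly $\OO(b)$ for every density in $C^2$, as one sees by taking $f$ to be a quadratic polynomial. As for the second, the integrated variance is at most $n^{-1}\|f\|_\infty\iint K_b^2$, and it equals $(\iint K_b^2-1)/(n\mu(\Omega))$ when $f$ is constant. The exponent $d/2$ cannot be lowered when $\rho=1$. Indeed, the first condition puts half of the mass of $K_b(s,\cdot)$ within distance $\OO(\sqrt b)$ of $s$, so by the Cauchy--Schwarz inequality,
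\begin{equation}\label{eq:trivial}
\int K_b(s,x)^2\,\rd x\ge c\,b^{-d/2},\qquad s\in\Omega.
\end{equation}

We now define our kernel. For $b\in(0,1]$, let $P$ be a maximal subset of $\Omega$ whose points are at least $2b$ apart. Let $p(x)$ be the point of $P$ nearest to $x\in\Omega$, with ties broken in a fixed order, and let $\nu$ be the image of $\mu$ under $p$. Then
\begin{equation}\label{eq:net}
\|p(x)-x\|\le2b,\qquad \nu(\{s\})\ge m_b:=\inf_{x\in\Omega}\mu(B(x,b)),\quad s\in P.
\end{equation}
Put $\Phi(x)=(x,\|x\|^2/2)\in\R^{d+1}$ and $\Gamma=16(d+4)$. Consider the following convex program over the matrices $Q:P\times P\to[0,\infty)$:
\begin{equation}\label{eq:program}
\begin{aligned}
&\text{minimize}&&\int\max_{x\in P}Q(s,x)\,\nu(\rd s)\\
&\text{subject to}&&\int Q(s,\cdot)\,\rd\nu=\int Q(\cdot,s)\,\rd\nu=1,\qquad \Big\|\int Q(s,\cdot)\,\Phi\,\rd\nu-\Phi(s)\Big\|\le\Gamma b,\qquad s\in P.
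\end{aligned}
\end{equation}
If $m_b>0$, the feasible set is compact. It contains the histogram $Q(s,x)=\mathbf 1_{\{s=x\}}/\nu(\{s\})$, whose cost is the cardinality of $P$, of order $b^{-d}$. We take a minimizer $Q$ and set
\[
K_b^\star(s,x)=Q(p(s),p(x)),\qquad s,x\in\Omega.
\]

\section{Main results}\label{sec:results}

Let $\eta(r)=|\{y\in\R^d:\dist(y,\partial\Omega)\le r\}|$. We use the following assumptions, in which $A\ge1$ is an arbitrary constant:
\begin{itemize}
\item[(A1)] $\mu(B(s,r))\ge r^A/A$ for all $s\in\Omega$ and $r\in(0,1]$.
\item[(A2)] $\eta(r)\le A/\sqrt{\log(2/r)}$ for all $r\in(0,1]$.
\item[(A3)] $\int_\Omega(\rho+\rho^{-1/A})\,\rd x\le A$.
\end{itemize}
When $\rho=1$, (A3) is automatic for large $A$. Assumption (A2) holds whenever $\partial\Omega$ has upper Minkowski dimension less than $d$. All three hold, with $\rho=1$, for bounded Lipschitz domains (hence for convex bodies), for bounded domains that are locally the subgraph of a H\"older function, for the von Koch snowflake, and for the closures of these sets. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $A$ and may change from line to line.

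\begin{theorem}[Existence]\label{thm:main}
Assume (A1)--(A3). For every $b\in(0,1]$, the kernel $K_b^\star$ is proper and
\begin{equation}\label{eq:main}
\sup_{s\in\Omega}\Delta_{K_b^\star}(s)\le Cb,\qquad \int H_{K_b^\star}\,\rd\mu\le Cb^{-d/2}.
\end{equation}
In particular, since $\iint K^2\le\int H_K$ for every proper kernel, \eqref{eq:goal} holds.
\end{theorem}

The logarithm in (A2) is not an artifact of the proof.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\ge1$ and $\rho=1$.
\begin{itemize}
\item[(i)] Let $\omega$ be continuous, concave and increasing on $[0,1]$, with $\omega(0)=0$ and $\limsup_{r\to0}\omega(r)\sqrt{\log(1/r)}=\infty$. There is a bounded open set that satisfies (A1) and $\eta(r)=\OO(\omega(r))$, on which no family of proper kernels satisfies \eqref{eq:goal}.
\item[(ii)] There is a bounded open set with $\eta(r)=\OO(r^{1/32})$ on which no family of proper kernels satisfies \eqref{eq:goal}. Thus (A1) cannot be dropped.
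\end{itemize}
\end{theorem}

In the next three corollaries, $\rho=1$, (A1) and (A2) hold, the kernel is $K_b^\star$, and $b=b(n)\to0$. The implied constants may depend on $f$.

\begin{corollary}[Bias and integrated errors]\label{cor:mise}
If $f\in C^2$, then $\sup_\Omega|f_b-f|=\OO(b)$ and
\[
\mathrm{MISE}[\hat f_{n,b}]=\OO(b^2+n^{-1}b^{-d/2}),\qquad \mathrm{MIAE}[\hat f_{n,b}]=\OO(b+n^{-1/2}b^{-d/4}),
\]
uniformly on bounded subsets of $C^2$. For $b=n^{-2/(d+4)}$, the two errors are $\OO(n^{-4/(d+4)})$ and $\OO(n^{-2/(d+4)})$.
\end{corollary}

These are the minimax rates. Indeed, $|\Omega|>0$ and $|\partial\Omega|=0$, so $\Omega$ contains a cube, in which the usual lower bound construction~\cite{Tsybakov} can be carried out.

\begin{corollary}[Strong consistency]\label{cor:cons}
If $nb^{d/2}\to\infty$, then $\int_\Omega|\hat f_{n,b}-f|\to0$ a.s.\ for every density $f$ on $\Omega$. If $f\in C^2$ and $nm_b/\log n\to\infty$, then
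\[
\sup_{s\in\Omega}|\hat f_{n,b}(s)-f(s)|=\OO\Big(b+\sqrt{\frac{\log n}{n\,m_b}}\Big)\quad\text{a.s.}
\]
\end{corollary}

No strip along the boundary is excluded here. On a Lipschitz domain, $m_b$ is of order $b^d$.

\begin{corollary}[Asymptotic normality]\label{cor:clt}
If $f$ is bounded above and away from zero on $\Omega$, and $Z\sim\mathcal N(0,1)$, then
\[
\sup_{s\in\Omega}\,\sup_{t\in\R}\Big|\PP\Big(\frac{\hat f_{n,b}(s)-f_b(s)}{\sqrt{\VV(\hat f_{n,b}(s))}}\le t\Big)-\PP(Z\le t)\Big|=\OO\big((nm_b)^{-1/2}\big).
\]
\end{corollary}

The last result shows that a classical estimator can be kept unchanged in the interior, together with its exact pointwise expansions.

\begin{theorem}[Boundary correction of a classical kernel]\label{thm:parzen}
Let $\rho=1$ and assume (A1) and (A2). Let $W$ be a bounded even density supported in $B$, and let $S$ be a compact subset of the interior of $\Omega$. For all small $b$, there are proper kernels $K_b$ that satisfy \eqref{eq:main}, with a constant depending also on $\Omega$, $S$ and $W$, and such that
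\[
K_b(s,x)=b^{-d/2}\,W\big((x-s)/\sqrt b\big),\qquad s\in S,\ x\in\Omega.
\]
\end{theorem}

\begin{remark}\label{rem:layer}
The correction cannot be confined to a shrinking layer. Let $K$ be proper, with $\rho=1$, and let $a(s)=\int(x-s)K(s,x)\,\rd x$. Integrating $\|x\|^2-\|s\|^2$ against $K$ gives
\[
\iint\|x-s\|^2K(s,x)\,\rd x\,\rd s=-2\int_\Omega s\cdot a(s)\,\rd s\le2\int_\Omega\|a(s)\|\,\rd s.
\]
If $K(s,\cdot)$ is the classical kernel for all $s$ outside a set $E$ with $|E|\le|\Omega|/2$, it follows that $\sup\|a\|$ is at least of order $b/|E|$. For a layer of volume $\OO(\sqrt b)$, this is the familiar bias $\sqrt b$ of the reflection method.
\end{remark}

\section{Case study: compositions with zeros}\label{sec:case}

In the minerals processing data of~\cite{OT}, almost all particles contain at most three minerals, so the observations lie on low-dimensional faces of the simplex. They had to be moved slightly into the interior before Dirichlet kernels could be used. We describe what Theorem~\ref{thm:main} gives for data of this kind; we report no numerical experiment.

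For each set $I$ of parts, let $\Omega_I$ be the region of feasible compositions whose non-zero parts are exactly those in $I$. Give $\Omega_I$ the Lebesgue measure of its face, or a unit mass if it is a vertex, and let $\mu$ be the sum of these measures. Assume that each non-empty $\Omega_I$ other than a vertex satisfies (A1) and (A2) within the affine hull of its face. Let $K_b$ be the kernel of Theorem~\ref{thm:main} on each $\Omega_I\times\Omega_I$, with the value $1$ at a vertex, and let it vanish between different faces. Then no zero needs to be replaced, the bias is $\OO(b)$ uniformly on each face on which $f\in C^2$, and $\int_{\Omega_I}\hat f_{n,b}\,\rd\mu$ is exactly the observed frequency of the pattern $I$.

Next, let $Y_i\in\{0,1\}$ indicate that particle $i$ went to the value stream. The Tromp map $T(s)=\PP(Y_i=1\mid X_i=s)$ is estimated by
\[
\hat T(s)=\frac{\sum_iY_iK_b(s,X_i)}{\sum_iK_b(s,X_i)},
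\]
with $0/0=0$. Non-negativity gives $0\le\hat T\le1$. Mass preservation gives the exact material balance $\int\hat T\hat f_{n,b}\,\rd\mu=n^{-1}\sum_iY_i$. Finally, if $T$ and $f$ are in $C^2$ on each face and $f$ is bounded away from zero, then \eqref{eq:biasvar} shows that the expected numerator divided by the expected denominator is $T(s)+\OO(b)$, uniformly up to the edges of the feasible regions.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The plan is as follows. Duality (Lemma~\ref{lem:dual}) reduces the theorem to covering $P$ by regions on each of which a single quadratic polynomial is good enough. The polynomials have very different sizes, and we sort them into dyadic classes. We attach an ellipsoid to each region (Lemmas~\ref{lem:ell} and~\ref{lem:serve}), which bounds the number of regions in one class by $Cb^{-d/2}$. The difficulty is to sum over the classes without a logarithmic loss. For this, we show that suitably shrunken ellipsoids are disjoint even across classes (Lemma~\ref{lem:disjoint}), and that the high classes have a small primal or dual volume (Lemma~\ref{lem:count}).

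Multiplying $\mu$ by a constant and dividing $K$ by the same constant changes neither $\Delta_K$ nor $\int H_K\,\rd\mu$. After adjusting $A$, we may thus assume that $\mu(\Omega)=1$. The constraints in \eqref{eq:program} show that $K_b^\star$ is proper. Since $\Phi$ is $\sqrt2$-Lipschitz on $B$, they also give, with \eqref{eq:net},
\[
\Big\|\int K_b^\star(s,\cdot)\,\Phi\,\rd\mu-\Phi(s)\Big\|\le(\Gamma+6)b,\qquad s\in\Omega.
\]
As $\|x-s\|^2=\|x\|^2-\|s\|^2-2s\cdot(x-s)$, we get $\Delta_{K_b^\star}\le5(\Gamma+6)b$. The integral of $H_{K_b^\star}$ is the optimal value $N_b$ of \eqref{eq:program}, so it remains to prove that $N_b\le Cb^{-d/2}$. We may assume that $b\le1/(16d^2)$, because the histogram has bounded cost otherwise.

By a \emph{quadratic} we mean a function $\ell=a+w\cdot\Phi$ on $\R^d$, where $a\in\R$ and $w=w(\ell)\in\R^{d+1}$. For $u:P\to\R$, let $\cA_u$ be the non-empty closed convex set of the quadratics $\ell$ such that $\int(u-\ell)_+\,\rd\nu\le1$.

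\begin{lemma}\label{lem:dual}
We have
\[
N_b=\sup_{u:P\to\R}\int\Big[u(s)-\inf_{\ell\in\cA_u}\big\{\ell(s)+\Gamma b\|w(\ell)\|\big\}\Big]\,\nu(\rd s).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dual}]
The program is finite-dimensional and convex. Its constraints are affine, except for the norm constraints, which the histogram satisfies strictly. Hence strong duality holds. Use the multiplier $u$ for the column sums, and the coefficients of a quadratic $\ell_s$ for the two constraints on the row $s$. The Lagrangian is
\[
\int\Big[\max_xQ(s,x)-\int Q(s,\cdot)(u-\ell_s)\,\rd\nu\Big]\nu(\rd s)+\int\big[u(s)-\ell_s(s)-\Gamma b\|w(\ell_s)\|\big]\nu(\rd s).
\]
The infimum of the first term over $Q\ge0$ is $0$ if every $\ell_s$ belongs to $\cA_u$, and it is $-\infty$ otherwise.
\end{proof}

The next lemma uses two known facts. First, a log-concave density $g$ on $\R^d$ with mean $0$ and identity covariance satisfies $\sup g\le e^dg(0)$, by~\cite{Fradelizi}, and $g(v)\ge2^{-d}g(0)$ for $\|v\|\le1/9$, by~\cite[Theorem~5.14]{LV}. Second, a centered real log-concave random variable satisfies $|\EE X^3|\le2(\EE X^2)^{3/2}$, by~\cite{BE}.

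\begin{lemma}\label{lem:ell}
Let $\varphi:\R^d\to\R$ be such that $\varphi-\|\cdot\|^2/2$ is convex. There are a diffeomorphism $\theta$ of $\R^d$, affine functions $\alpha_y\le\varphi$ with gradient $\theta(y)$, and positive definite matrices $\Sigma(y)$, $y\in\R^d$, with the following properties, where $D(y,r)=y+r\Sigma(y)^{1/2}B$ and $q=(\det\Sigma)^{-1/2}$.
\begin{itemize}
\item[(a)] We have $\varphi\le\alpha_y+2db$ on $D(y,1/9)$. If $y+v\in D(y,1/9)$, then $\|v\|^2\le\varphi(y+v)+\varphi(y-v)-2\varphi(y)\le4db$.
\item[(b)] For $0<r\le1/9$, we have $\int_{D(y,r)}q\ge2^{-d/2}|B|\,r^d$.
\item[(c)] For every Borel set $E$, we have $\int_Eq\le b^{-d/2}|E|^{1/2}|\theta(E)|^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ell}]
The function $\Psi(\xi)=\log\int\exp(\xi\cdot x-\varphi(x)/b)\,\rd x$ is finite on $\R^d$. It is the cumulant function of an exponential family with support $\R^d$, so the mean map $\nabla\Psi$ is a diffeomorphism of $\R^d$. Its inverse is $\nabla\Psi^*$, where $\Psi^*$ is the Legendre transform of $\Psi$. Put $\theta=b\nabla\Psi^*$ and $\Sigma=(\nabla^2\Psi^*)^{-1}$, and let $\alpha_y$ be the largest affine minorant of $\varphi$ with gradient $\theta(y)$.

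The density proportional to $\exp(-(\varphi-\alpha_y)/b)$ is log-concave, with mean $y$ and covariance $\Sigma(y)$. Since $\inf(\varphi-\alpha_y)=0$, the first fact above gives $\varphi-\alpha_y\le2db$ on $D(y,1/9)$. The rest of (a) follows from this and from the strong convexity of $\varphi$.

The second fact says that $|D^3\Psi[v,v,v]|\le2(D^2\Psi[v,v])^{3/2}$, that is, $\Psi$ is self-concordant. So is $\Psi^*$, because $D^2\Psi^*[v,v]=D^2\Psi[v',v']$ and $D^3\Psi^*[v,v,v]=-D^3\Psi[v',v',v']$ at corresponding points, where $v'=\Sigma^{-1}v$. By~\cite[Theorem~2.1.1]{NN}, it follows that $(1-r)^2\Sigma(y)\le\Sigma(x)\le(1-r)^{-2}\Sigma(y)$ for $x\in D(y,r)$ and $r<1$. Hence $q\ge2^{-d/2}q(y)$ on $D(y,1/9)$, which proves (b).

Finally, the Jacobian determinant of $\theta$ is $b^dq^2$. Thus $\int_Eq^2=b^{-d}|\theta(E)|$, and (c) follows from the Cauchy--Schwarz inequality.
\end{proof}

From now on, fix $u$ and write $\cA=\cA_u$. Put
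\[
M_k=2^kb^{-1-d/2},\qquad [\ell]=\max\{\|w(\ell)\|,M_0/2\},\qquad R(s)=\min_{\ell\in\cA}\{\ell(s)+\Gamma b[\ell]\},\quad s\in P.
\]
The minimum is attained, at $\ell_s$ say, because $\ell(s)\ge u(s)-1/\nu(\{s\})$ on $\cA$. Replacing $\|w(\ell)\|$ by $[\ell]$ increases the infimum in Lemma~\ref{lem:dual} by at most $\Gamma b^{-d/2}/2$. It therefore suffices to prove that
\begin{equation}\label{eq:target}
\int(u-R)\,\rd\nu\le Cb^{-d/2}.
\end{equation}
The \emph{class} of $s\in P$ is the integer $k(s)\ge0$ such that $M_{k(s)}/4<[\ell_s]\le M_{k(s)}/2$. For $k\ge0$, let $\cA_k=\{\ell\in\cA:[\ell]\le M_k\}$, and define the following finite functions on $\R^d$:
\[
E_k=\inf_{\ell\in\cA_k}\ell,\qquad R_k=\inf_{\ell\in\cA_k}\{\ell+\Gamma b[\ell]\},\qquad \varphi_k=\|\cdot\|^2-\frac{E_k}{M_k},\qquad \psi_k=\|\cdot\|^2-\frac{R_k}{M_k}.
\]
For $\ell\in\cA_k$, the Hessian of $\|\cdot\|^2-\ell/M_k$ lies between $\mathrm{Id}$ and $3\,\mathrm{Id}$. Hence $\psi_k$ is convex and Lemma~\ref{lem:ell} applies to $\varphi_k$. We denote the resulting objects by $\theta_k$, $\alpha_{k,y}$, $D_k(y,r)$ and $q_k$. Note that
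\begin{equation}\label{eq:sandwich}
\varphi_k-\Gamma b\le\psi_k\le\varphi_k,\qquad\text{and}\qquad R_k(s)=R(s)\quad\text{if } s\in P \text{ and } k(s)\le k.
\end{equation}

\begin{lemma}\label{lem:serve}
Let $s\in P$, $k=k(s)$, $F_s=\psi_k-\alpha_{k,s}$ and $D_s=D_k(s,1/18)$. The function $F_s$ is convex, $F_s\ge-\Gamma b$ on $\R^d$, and $F_s\le-8b$ on $D_s$. Moreover, there is $\lambda_s\in\cA_k$ such that $\lambda_s-R_k\le M_kF_s$ on $\R^d$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:serve}]
By \eqref{eq:sandwich} and Lemma~\ref{lem:ell}(a), we have $F_s\ge-\Gamma b$ everywhere and $F_s\le2db$ on $D_k(s,1/9)$. At the center,
\[
R_k(s)=\ell_s(s)+\Gamma b[\ell_s]\ge E_k(s)+\Gamma bM_k/4,
\]
so $F_s(s)\le2db-\Gamma b/4$. Each point of $D_s$ is the midpoint of $s$ and a point of $D_k(s,1/9)$. By convexity, $F_s\le2db-\Gamma b/8=-8b$ on $D_s$.

The function $\|x\|^2-\ell(x)/M_k-\alpha_{k,s}(x)$ is convex in $x$ and affine in $\ell$. Its supremum over $\ell\in\cA_k$ is $\varphi_k(x)-\alpha_{k,s}(x)\ge0$. This supremum is unchanged if we keep only the quadratics whose constant term is at most $\max u+2M_k$, and these form a compact convex set. By the minimax theorem, there is $\lambda_s\in\cA_k$ such that $\lambda_s/M_k\le\|\cdot\|^2-\alpha_{k,s}$ on $\R^d$. Subtracting $R_k/M_k$ gives the last claim.
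\end{proof}

We say that $s\in P$ \emph{serves} $x\in P$ if $\lambda_s(x)\le R_{k(s)}(x)-bM_{k(s)}$. By Lemma~\ref{lem:serve}, this is the case when $F_s(x)\le-b$; in particular, $s$ serves itself. The function $(\lambda_s-R_{k(s)})/M_{k(s)}$ is $2\sqrt2$-Lipschitz on $B$ and at most $-8b$ on $D_s$. In view of \eqref{eq:net},
\begin{equation}\label{eq:served}
s\text{ serves }p(y)\text{ for every }y\in D_s\cap\Omega.
\end{equation}

Go through the points of $P$ in non-increasing order of class, and select a point whenever no previously selected point serves it. Let $P'$ be the set of selected points and let $J$ be its cardinality. For $x\in P$, let $\kappa(x)$ be the largest class of a selected point that serves $x$. By construction, $\kappa(x)\ge k(x)$. Hence \eqref{eq:sandwich} gives $R(x)\ge\lambda_s(x)+bM_{\kappa(x)}$ for some $s\in P'$, and so
\[
u(x)-R(x)\le\sum_{s\in P'}(u-\lambda_s)_+(x)-b^{-d/2}2^{\kappa(x)}.
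\]
Since each $\lambda_s$ belongs to $\cA$, we obtain
\begin{equation}\label{eq:budget}
\int(u-R)\,\rd\nu\le J-b^{-d/2}G,\qquad\text{where } G=\int2^{\kappa}\,\rd\nu\ge1.
\end{equation}

\begin{lemma}\label{lem:disjoint}
Let $\e=1/(2\Gamma)$. The ellipsoids $Z_s=D_{k(s)}(s,\e/18)$, $s\in P'$, are pairwise disjoint.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:disjoint}]
Let $t$ be selected before $s$, and put $k=k(t)$ and $j=k(s)$, so that $j\le k$. Suppose that $Z_s$ meets $Z_t\subseteq D_t$. Then there is a vector $v$ such that $s\pm v\in D_s$ and $s-\e v\in D_t$. Write $\delta^2g=g(s+v)+g(s-v)-2g(s)$ for any function $g$. By Lemma~\ref{lem:ell}(a), we have $\|v\|^2\le\delta^2\varphi_j\le4db$. We first transfer this bound from class $j$ to class $k$.

Put $e=(\ell_s-E_j)/M_j$. This is $\varphi_j$ minus a convex function, so $\delta^2e\le4db$. Also, $\ell_s(s)\le R_j(s)\le E_j(s)+\Gamma bM_j$, so $e(s)\le\Gamma b$. Therefore
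\[
e(s+v)+e(s-v)\le(4d+2\Gamma)b.
\]
Let $\tau=M_j/(2M_k)$. For every $\ell\in\cA_k$, the quadratic $(1-\tau)\ell_s+\tau\ell$ belongs to $\cA_j$, because $\cA$ and $[\cdot]$ are convex and $[\ell_s]\le M_j/2$. Thus $(1-\tau)\ell_s+\tau E_k\ge E_j$, which means that $(\ell_s-E_k)/M_k\le2e$. With $g=\|\cdot\|^2-\ell_s/M_k$, we deduce that
\[
\psi_k\le\varphi_k\le g+2e\quad\text{on }\R^d,\qquad\text{while}\qquad \psi_k(s)=g(s)-\Gamma b[\ell_s]/M_k\ge g(s)-\Gamma b/2.
\]
Since $\delta^2g\le3\|v\|^2\le12db$, it follows that
\[
\delta^2F_t=\delta^2\psi_k\le12db+2(4d+2\Gamma)b+\Gamma b\le7\Gamma b.
\]
As $F_t(s-v)\ge-\Gamma b$, this gives $F_t(s+v)\le2F_t(s)+8\Gamma b$. By the convexity of $F_t$ and Lemma~\ref{lem:serve},
\[
(1+\e)F_t(s)\le F_t(s-\e v)+\e F_t(s+v)\le-8b+2\e F_t(s)+4b.
\]
Hence $F_t(s)\le-4b$, and $t$ serves $s$. This contradicts the selection of $s$.
\end{proof}

The quantitative assumptions on the domain enter only in the next lemma.

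\begin{lemma}\label{lem:count}
We have $J\le Cb^{-d/2}(1+\log G)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:count}]
Let $U_k$ be the union of the $Z_s$ over the selected points of class $k$. These sets are disjoint by Lemma~\ref{lem:disjoint}. By Lemma~\ref{lem:ell}(a), they lie within distance $2\sqrt{db}\le1$ of $\Omega$, hence in $2B$. Lemmas~\ref{lem:ell}(b) and~\ref{lem:disjoint} give
\begin{equation}\label{eq:J}
J\le C\sum_{k\ge0}\int_{U_k}q_k.
\end{equation}
The function $\varphi_k$ is $10$-Lipschitz on $3B$. For $y\in2B$ and a unit vector $v$, we thus have
\[
\alpha_{k,y}(y+v)\le\varphi_k(y)+10\le\alpha_{k,y}(y)+2db+10,
\]
so $\|\theta_k(y)\|\le11$. By Lemma~\ref{lem:ell}(c),
\begin{equation}\label{eq:crude}
\int_Eq_k\le Cb^{-d/2}|E|^{1/2},\qquad E\subseteq2B.
\end{equation}

Let $k_1=k_1(d,A)$ be a large constant. By \eqref{eq:crude}, the terms with $k\le k_1+4\log_2G$ contribute at most $Cb^{-d/2}(1+\log G)$ to \eqref{eq:J}. In the rest of the proof, $k>k_1+4\log_2G$ and $U_k\ne\emptyset$. Then $G\le2^{k/4}$. A selected point of class $k$ contributes at least $2^km_b\ge2^kb^A/A$ to $G$. Consequently,
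\begin{equation}\label{eq:range}
k\le C\log(1/b),\qquad b\le C2^{-ck}.
\end{equation}

\emph{The part of $U_k$ inside $\Omega$.} By \eqref{eq:served} and Markov's inequality, $\mu(U_k)\le\nu(\kappa\ge k)\le2^{-k}G\le2^{-3k/4}$. H\"older's inequality and (A3) yield
\[
|U_k\cap\Omega|\le\mu(U_k)^{1/(A+1)}\Big(\int_\Omega\rho^{-1/A}\Big)^{A/(A+1)}\le C2^{-ck}.
\]
By \eqref{eq:crude}, these sets contribute at most $Cb^{-d/2}$ to \eqref{eq:J}.

\emph{A nearest point property.} For $y\in2B$, put $z=z(y)=\theta_k(y)/2$, so that $\|x\|^2-\alpha_{k,y}(x)$ differs from $\|x-z\|^2$ by a constant. Let $x\in P$ satisfy $k(x)\le k/2$. By Lemma~\ref{lem:ell}(a) and \eqref{eq:sandwich},
\begin{align*}
\|y\|^2-\alpha_{k,y}(y)&\le E_k(y)/M_k+2db\le\ell_x(y)/M_k+2db,\\
\|x\|^2-\alpha_{k,y}(x)&\ge E_k(x)/M_k\ge R(x)/M_k-\Gamma b\ge\ell_x(x)/M_k-\Gamma b.
\end{align*}
Since $|\ell_x(y)-\ell_x(x)|\le C2^{-k/2}M_k$, we get
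\begin{equation}\label{eq:nearest0}
\|y-z\|^2\le\|x-z\|^2+Cb+C2^{-k/2}.
\end{equation}
The points of class larger than $k/2$ have $\nu$-mass at most $2^{-k/2}G\le2^{-k/4}$. By (A1) and \eqref{eq:net}, every point of $\Omega$ is therefore within distance $C2^{-k/(4A)}+2b$ of a point $x\in P$ with $k(x)\le k/2$. Together with \eqref{eq:range} and \eqref{eq:nearest0}, this provides a number $r_k=C2^{-ck}\ge2\sqrt{db}$ such that
\begin{equation}\label{eq:nearest}
\|y-z(y)\|\le\dist(z(y),\Omega)+r_k,\qquad y\in2B.
\end{equation}
The constants in $r_k$ do not depend on $k_1$. Put $t_k=\sqrt{r_k}$, and take $k_1$ so large that $t_k\le1/6$ and $\log(1/t_k)\ge ck$. We split $U_k\setminus\Omega$ into the set $U_k'$ where $\|y-z(y)\|>t_k$ and the set $U_k''$ where $\|y-z(y)\|\le t_k$. Both lie within distance $2\sqrt{db}\le r_k$ of $\partial\Omega$.

\emph{The set $U_k'$ has a small volume.} Consider the compact set $F=\{x\in3B:\dist(x,\Omega)\ge t_k-r_k\}$, and let $y\in U_k'$. By \eqref{eq:nearest}, the point of the segment $[y,z(y)]$ at distance $t_k$ from $y$ belongs to $F$. Since $\dist(y,\Omega)\le r_k$, we have $t_k-2r_k\le\dist(y,F)\le t_k$. Kneser's inequality~\cite{Kneser} implies that $t\mapsto t^{-d}|F+tB|$ is non-increasing for every compact set $F$. Hence
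\[
|U_k'|\le|F+t_kB|-|F+(t_k-3r_k)B|\le|4B|\,\big\{1-(1-3t_k)^d\big\}\le C2^{-ck}.
\]
By \eqref{eq:crude}, the sets $U_k'$ contribute at most $Cb^{-d/2}$ to \eqref{eq:J}.

\emph{The set $U_k''$ has a small image.} If $y\in U_k''$, then $\dist(z(y),\partial\Omega)\le2t_k$. By (A2),
\[
|\theta_k(U_k'')|\le2^d\eta(2t_k)\le Ck^{-1/2}.
\]
The sets $U_k''$ are disjoint, so (A2) also gives $\sum_k|U_k''|\le\eta(2\sqrt{db})\le C/\sqrt{\log(1/b)}$. By Lemma~\ref{lem:ell}(c), the Cauchy--Schwarz inequality and \eqref{eq:range},
\[
\sum_k\int_{U_k''}q_k\le Cb^{-d/2}\Big(\sum_k|U_k''|\Big)^{1/2}\Big(\sum_{1\le k\le C\log(1/b)}k^{-1/2}\Big)^{1/2}\le Cb^{-d/2}.
\]
All the terms of \eqref{eq:J} are now accounted for.
\end{proof}

By \eqref{eq:budget} and Lemma~\ref{lem:count},
\[
\int(u-R)\,\rd\nu\le b^{-d/2}\sup_{G\ge1}\{C(1+\log G)-G\}.
\]
The supremum is finite and depends only on $d$ and $A$. This proves \eqref{eq:target} and Theorem~\ref{thm:main}.

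\subsection{Proof of Theorem~\ref{thm:sharp}}

We ignore the normalization $\Omega\subseteq B$, which a dilation restores. The sets are made of blocks of thin slabs that imitate an oscillating weight $e^{-V}$. Let $b$ be a negative power of $16$ and put $T=b^{1/4}$. Let $1\le L\le b^{-1/8}$, and let $\sigma\in[T,1/2]$ be a power of $2$. On $I=[\sigma,2\sigma)$, define $V(t)=L\max\{\sin(2\pi t/T),0\}^2$, and put $V=0$ elsewhere. Then $|V'|\le2\pi L/T$, and $V'$ is $8\pi^2LT^{-2}$-Lipschitz on $\R$. The block is the set
\[
O(b,L,\sigma)=\bigcup_{t\in I\cap b\mathbb Z}\big(t,\ t+\tfrac12be^{-V(t)}\big).
\]

\begin{lemma}\label{lem:block}
Let $\Omega=O\times(0,1)^{d-1}$, where $O\subset\R$ is a bounded open set with $O\cap I=O(b,L,\sigma)$. Let $K$ be a proper kernel on $\Omega$ with $\Delta_K\le\Lambda b$. If $b$ is small enough in terms of $d$ and $\Lambda$, then
\[
\iint K^2\ge c\,\sigma\sqrt L\;b^{-d/2}.
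\]
Here and in the proof, the constants depend only on $d$ and $\Lambda$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:block}]
Regard $V$ as a function of the first coordinate, and let $\Omega_I=\{s\in\Omega:s_1\in I\}$. Let $\xi_s$ have density $K(s,\cdot)$ and put $Y_s=V(\xi_s)-V(s)$. By Taylor's formula, $\EE Y_s\ge-\delta$, where $\delta=CbL/T^2\le Cb^{3/8}$. Since $K$ preserves mass,
\[
\int_\Omega e^{V(s)}\,\EE[e^{Y_s}-1]\,\rd s=0.
\]
The integrand is non-negative outside $\Omega_I$, where $V(s)=0$. Let $S$ have the density $g$ proportional to $e^V\mathbf 1_{\Omega_I}$. Let $\xi$ have the conditional density $K(S,\cdot)$ given $S$, and put $Y=V(\xi)-V(S)$. Then $\EE[e^Y-1]\le0$, and hence
\[
\EE\min\{Y^2,1\}\le3\,\EE[e^Y-1-Y]\le3\delta.
\]

The oscillation of $V$ over a distance $C\sqrt b$ is $\OO(b^{1/8})$. Therefore the $\sigma/b$ slabs of the block have asymptotically equal probabilities under $g$, and $g\le Ce^V/\sigma$. Let $\mathcal G$ be the set of $s\in\Omega_I$ such that the fractional part of $s_1/T$ lies in $[1/16,3/16]$. Then $\PP(S\in\mathcal G)\to1/8$ as $b\to0$. Moreover, for small $b$, we have $V'\ge L/T$ within distance $C\sqrt b$ of $\mathcal G$.

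By Markov's inequality, each of the events $\{|Y|>10\sqrt\delta\}$ and $\{\|\xi-S\|>6\sqrt{\Lambda b}\}$ has probability at most $0.03$. If neither occurs and $S\in\mathcal G$, then $|\xi_1-S_1|\le10\sqrt\delta\,T/L\le C\sqrt{b/L}$. Thus $(S,\xi)$ belongs with probability at least $1/20$ to
\[
\mathcal N=\big\{(s,x)\in\mathcal G\times\Omega:\ |x_1-s_1|\le C\sqrt{b/L},\ \|x-s\|\le C\sqrt b\big\}.
\]
Since $\sqrt{b/L}\ge b$, the section of $\mathcal N$ at $s$ has volume at most $Ce^{-V(s)}b^{d/2}L^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
\frac1{400}\le\Big(\iint_{\mathcal N}g(s)K(s,x)\,\rd x\,\rd s\Big)^2\le\iint K^2\cdot\iint_{\mathcal N}g(s)^2\,\rd x\,\rd s\le\frac{Cb^{d/2}}{\sigma\sqrt L}\iint K^2.\qedhere
\]
\end{proof}

To prove (i), choose negative powers $b_i\downarrow0$ of $16$ such that $\omega(b_i)\sqrt{\log(1/b_i)}\to\infty$. Put $L_i=\log(1/b_i)$ and $T_i=b_i^{1/4}$, and let $\sigma_i$ be the power of $2$ in $(\omega(b_i)/2,\omega(b_i)]$. After passing to a subsequence, the conditions on $(b_i,L_i,\sigma_i)$ stated above hold, $\sigma_{i+1}\le\sigma_i/2$, and $\sigma_{i+1}/b_{i+1}\ge2\sigma_i/b_i$. Define
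\[
O=(-1,0)\cup\bigcup_{i\ge1}O(b_i,L_i,\sigma_i),\qquad\Omega=O\times(0,1)^{d-1}.
\]
Since $\sigma_i\sqrt{L_i}\to\infty$, Lemma~\ref{lem:block} shows that \eqref{eq:goal} fails along $(b_i)$ for every family of proper kernels.

Next we bound $\eta(r)$ for $r<b_1$. Let $j$ be the first index such that $b_j\le r$. The blocks with $i\ge j$ lie in $[0,2\sigma_j]$, and block $i$ has $2\sigma_i/b_i$ endpoints. Since $\omega$ is increasing and $\omega(r)/r$ is non-increasing,
\[
\eta(r)\le C\Big(r+\sigma_j+r\sum_{i<j}\frac{\sigma_i}{b_i}\Big)\le C\Big(r+\omega(b_j)+r\,\frac{\omega(b_{j-1})}{b_{j-1}}\Big)=\OO(\omega(r)).
\]

It remains to check (A1). Let $t$ belong to block $i$, let $r\in(0,1]$, and consider the length of $O\cap(t-r,t+r)$.
\begin{itemize}
\item If $r\le T_i$, it is at least $r^8/2$, because the interval containing $t$ has length at least $b_i^2/2=T_i^8/2$.
\item If $T_i<r\le4\sigma_i$, it is at least $cr$, because $O$ fills at least a quarter of each period of the block.
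\item If $r>4\sigma_i$, it is at least $r/2$, because $(t-r,t+r)$ contains $(-r/2,0)$.
\end{itemize}
For $t\in(-1,0)$, it is also at least $r/2$. Hence $|\Omega\cap B(s,r)|\ge cr^{d+7}$ for all $s\in\Omega$, which proves (i).

For (ii), use the same construction with $\omega(r)=r^{1/32}$ and $L_i=b_i^{-1/8}$. The bound on $\eta$ is unchanged, and $\sigma_i\sqrt{L_i}\ge b_i^{-1/32}/2\to\infty$.

\subsection{Proofs of Corollaries~\ref{cor:mise}, \ref{cor:cons} and~\ref{cor:clt}}

Write $K=K_b^\star$. The bounds on the bias and the MISE follow from \eqref{eq:biasvar}, \eqref{eq:main} and $f_b\le\|f\|_\infty$. For any density $f$, we have $\int f_b=1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L1}
\EE\int_\Omega|\hat f_{n,b}-f_b|\le n^{-1/2}\int_\Omega\sqrt{H_Kf_b}\le Cn^{-1/2}b^{-d/4}.
\end{equation}
This proves Corollary~\ref{cor:mise}.

By \eqref{eq:proper}, the integral operator $f\mapsto f_b$ is a contraction of $L^1(\Omega)$. As $b\to0$, it converges to the identity on the dense subspace $C^2$, hence on all of $L^1(\Omega)$. With \eqref{eq:L1}, this gives $\EE\int|\hat f_{n,b}-f|\to0$ when $nb^{d/2}\to\infty$. By \eqref{eq:proper} again, changing one observation changes $\int|\hat f_{n,b}-f|$ by at most $2/n$. McDiarmid's inequality and the Borel--Cantelli lemma prove the first claim of Corollary~\ref{cor:cons}. For the second, note that $0\le K\le1/m_b$ and $\VV(K(s,X_1))\le\|f\|_\infty/m_b$. There are at most $|\Omega|/m_b$ distinct functions $K(s,\cdot)$, and this is less than $n$ for large $n$. Bernstein's inequality, a union bound and the Borel--Cantelli lemma give $\sup_\Omega|\hat f_{n,b}-f_b|=\OO(\sqrt{\log n/(nm_b)})$ a.s.

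Under the assumptions of Corollary~\ref{cor:clt}, \eqref{eq:trivial} shows that, for small $b$ and all $s\in\Omega$,
\[
\VV(K(s,X_1))\ge(\inf f)\int K(s,x)^2\,\rd x-\|f\|_\infty^2\ge\frac{\inf f}{2}\int K(s,x)^2\,\rd x\ge\frac{\inf f}{2}\,m_bH_K(s)^2.
\]
The last step holds because $K(s,\cdot)$ takes its maximal value on a cell of volume at least $m_b$. The centered summands are bounded by $H_K(s)$, so the Berry--Esseen theorem gives the result.

\subsection{Proof of Theorem~\ref{thm:parzen}}

In this proof, the constants may depend on $\Omega$, $S$ and $W$. Choose a compact set $S'$ in the interior of $\Omega$ that is the closure of a smoothly bounded open neighborhood of $S$. Let $\delta=\dist(S',\partial\Omega)/3$, and put
\[
\chi=\big(1-\dist(\cdot,S')^2/\delta^2\big)_+^2,\qquad W_b(v)=b^{-d/2}W(v/\sqrt b),\qquad K^0(s,x)=\chi(s)W_b(x-s)\chi(x).
\]
The function $K^0$ is symmetric, and both of its marginals equal $1-\rho_b$, where $\rho_b=1-\chi\cdot(W_b*\chi)$. We have
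\[
\min\{1,\dist(\cdot,S')^2/\delta^2\}\le1-\chi\le\rho_b\le1.
\]
Moreover, $\rho_b\le2b/\delta^2$ on $S'$, and $\rho_b=0$ on $S$ for small $b$.

It remains to supply the missing marginal $\rho_b$. On $S'\times S'$, put $K^1(s,x)=\rho_b(s)\rho_b(x)/\int_{S'}\rho_b$, or $K^1=0$ if the integral vanishes. Since $\partial S'$ is smooth, the bounds above show that the set $\Omega'=\Omega\setminus S'$ with the weight $\rho_b$ satisfies (A1)--(A3), with a constant that does not depend on $b$. Let $K'$ be the kernel given by Theorem~\ref{thm:main} for this set and this weight, and put $K^2(s,x)=\rho_b(s)K'(s,x)\rho_b(x)$ on $\Omega'\times\Omega'$. Extend $K^1$ and $K^2$ by zero. Then $K_b=K^0+K^1+K^2$ is a proper kernel for the Lebesgue measure on $\Omega$, and $K_b(s,x)=W_b(x-s)$ for $s\in S$.

The term $K^0$ contributes at most $Cb$ to $\Delta_{K_b}$, because $W$ is even and $\chi$ is Lipschitz. The term $K^1$ contributes at most $C\sup_{S'}\rho_b\le Cb$, and $K^2$ contributes at most $\rho_b\Delta_{K'}\le Cb$. Finally,
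\[
\int_\Omega H_{K_b}\le|\Omega|\,\|W\|_\infty b^{-d/2}+1+\int_{\Omega'}H_{K'}\,\rho_b\le Cb^{-d/2},
\]
which completes the proof.

\end{document}
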